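# Recovering a two-dimensional chirp with drifting frequency rates: the statistical threshold and a conditional polynomial-time threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-dimensional (2-D) chirp can be fitted through its rows and columns with no asymptotic loss of accuracy. We ask whether fast computation still costs nothing when the frequency rates drift. The data are an $M\times N$ sum of a fixed number of chirps in white Gaussian noise. The two phases of each chirp are smooth and stay close to quadratic over stretches of $M/K$ and $N/L$ pixels, where $K,L\ge\log(MN)$. Uniformly consistent recovery of the image is possible exactly when the signal energy is of larger order than the sum $K+L$. Given bounds on drift and energy, a polynomial-time algorithm succeeds when the energy is also of larger order than the product $\min(K,\sqrt M)\min(L,\sqrt N)$. For well-conditioned signals it then attains the minimax rate. Under the partite hypergraph planted clique conjecture, and when the parameters grow polynomially, the exponent of this product is optimal, even for one component. We also give a trade-off between running time and energy. Its computational term is matched up to a constant, with no conjecture, by lower bounds for low-degree polynomials and for grid searches with polynomial criteria.

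## 1 Introduction

A 2-D chirp model with drifting frequency rates can be written as

$$
y(m,n)=S(m,n)+X(m,n),\qquad S(m,n)=\sum_{j=1}^{p}\rho_j\cos\big(f_j(m)+g_j(n)\big),\tag{1}
$$

for $m=1,\dots,M$ and $n=1,\dots,N$. Here $X$ is noise, the $\rho_j$ are amplitudes, and the phases satisfy

$$
|\Delta^3f_j|\le (K/M)^3,\qquad |\Delta^3g_j|\le (L/N)^3,\tag{2}
$$

where $\Delta$ is the forward difference. The frequencies and frequency rates are unrestricted. Only the speed at which the rates change is bounded. Thus $f_j$ stays within a constant of a quadratic on any stretch of $M/K$ pixels, and $K$ counts these stretches. The usual 2-D chirp model has $\Delta^3f_j=\Delta^3g_j=0$.

For the usual model, Grover, Kundu and Mitra [1] observed that all columns are 1-D chirps with a common phase, and likewise all rows. They added up the 1-D least squares criteria and so replaced a grid of $M^3N^3$ points by one of $M^3+N^3$ points. For one component of fixed amplitude, they obtained the asymptotic variances of the least squares estimators (LSEs). Shukla et al. [2] adapted the idea to a phase with a product term. Do, Lee and Lozano [3] gave a linear-time estimator of one polynomial phase that is efficient at high signal-to-noise ratio. In one dimension, chirps with a varying rate can be searched by dynamic programming; see Chassande-Mottin and Pai [4] and Candès et al. [5].

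The observation of [1] uses only the additivity of the phase, so it applies to all of (1). One may therefore hope that (1) always reduces to two 1-D problems at no statistical cost. We determine when it does.

The closest computational results concern sparse matrices. Ma and Wu [6] showed that submatrix detection is hard under the planted clique conjecture, and Ding et al. [7] found the trade-off between time and signal strength for sparse principal components. Wang, Lou and Pananjady [8] proved hardness for the path-sparse model of Asteris et al. [9], in which a path may move from any vertex of one layer to any vertex of the next. The corresponding chirp would jump freely between frequencies. Condition (2) forbids such jumps, and each stretch nearly determines the next. The main difficulty below is to show that hardness survives this constraint.

Write $\lambda$ for a bound on the energy $MN\sum_j\rho_j^2$, with noise of unit variance. For $D\ge1$ put

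$$
\mu_D=\frac{\min(K,\sqrt{DM})\,\min(L,\sqrt{DN})}{D},\qquad \lambda_D=K+L+\mu_D.\tag{3}
$$

Under Gaussian noise and for $K,L\ge\log(MN)$, the paper makes three contributions.

1. For $\log(MN)\le D\le\min(K,L)$, we give an estimator that runs in time $e^{O(D)}$ and is consistent when $\lambda/\lambda_D\to\infty$. It needs no separation between components and no ordering of amplitudes. For well-conditioned signals it attains the minimax rate. No estimator is uniformly consistent when $\lambda=O(K+L)$.
2. Assuming the partite hypergraph planted clique conjecture, no polynomial-time estimator improves on the exponent of $\min(K,\sqrt M)\min(L,\sqrt N)$. This holds for all polynomial growth rates of $M,N,K,L$. The proof encodes a hypergraph of high order in two smooth phases, with one coordinate of the hypergraph at each scale.
3. Suppose the frequency rates perform random walks and $\lambda=o(\mu_D)$. Without any conjecture, polynomials of degree $D$ cannot detect the signal, and the signal has a negligible effect on any search over $e^D$ criteria of bounded degree.

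For example, take $M=N$ and $K=L=\sqrt M$. The image is recoverable once the signal-to-noise ratio per pixel is of larger order than $M^{-3/2}$. Under the conjecture, polynomial time requires $M^{-1-o(1)}$.

Section 2 collects the preliminary results. Section 3 presents the estimator and its statistical properties, and Section 4 the computational limits. Section 5 concludes. The proofs are in the appendices.

## 2 Preliminary Results

Let $\mathcal F(M,K)$ be the set of phases satisfying the first condition in (2). Let $\mathcal S_p(\lambda)$ be the set of matrices $S$ satisfying (1), (2) and $MN\sum_j\rho_j^2\le\lambda$. Each has rank at most $r=2p$.

**Assumption 1.** The $X(m,n)$ are independent standard normal variables.

**Assumption 2.** The number $p$ is fixed, $\log(MN)\le K\le M$ and $\log(MN)\le L\le N$. The bounds $p,K,L,\lambda$ are known, and $M,N$ exceed a sufficiently large constant.

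We write $\|\cdot\|$ for the Frobenius norm, $\mathbf P_V$ for the projection on a subspace $V$, and $\mathbf P_V^\perp=\mathbf I-\mathbf P_V$. A subspace and a matrix holding an orthonormal basis of it share one symbol. The constants $C,c>0$ depend only on $p$ unless stated otherwise. An estimator is *consistent* if $\sup_{\mathcal S_p(\lambda)}E\|\hat S-S\|^2=o(\lambda)$.

### 2.1 Grids for a 1-D Drifting Chirp

Let $\log(MN)\le D\le\min(K,L)$. For $0<\varepsilon\le1$ put $K_\varepsilon=K\varepsilon^{-1/3}$ and $L_\varepsilon=L\varepsilon^{-1/3}$. If $K_\varepsilon\le M$, divide $\{1,\dots,M\}$ into at most $2K_\varepsilon/D$ consecutive *strips* of at most $\lceil DM/K_\varepsilon\rceil$ points each.

**Lemma 1.** For each strip one can list, in time $e^{CD}$, at most $e^{CD}$ phases with the following property. On that strip, every $f\in\mathcal F(M,K)$ is uniformly within $C\varepsilon$ of a listed phase, modulo $2\pi$.

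**Proof.** See Appendix A. ∎

For a strip $I$, let $\mathcal V_I$ consist of the spaces $\operatorname{span}\{\cos\varphi_j,\sin\varphi_j:j\le p\}$ with the $\varphi_j$ in the list. Then $|\mathcal V_I|\le e^{CD}$. Replacing each $f_j$ by its approximation changes each entry of $S$ by at most $C\varepsilon\sum_j|\rho_j|$. Hence, if $S_I$ denotes the rows of $S$ in $I$,

$$
\sum_I\min_{V\in\mathcal V_I}\|\mathbf P_V^\perp S_I\|^2\le C\varepsilon^2\lambda.\tag{4}
$$

The same construction applies in the variable $n$.

### 2.2 The Pooled Least Squares Fit

Let $Z=T+X$ be an $a\times w$ matrix with standard normal noise. Let $\mathcal V$ be a family of subspaces of $\mathbb R^a$ of bounded dimension. The *pooled fit* is

$$
\hat V\in\arg\max_{V\in\mathcal V}\big\{\|\mathbf P_VZ\|^2-w\dim V\big\}.
$$

When $\mathcal V$ consists of the planes spanned by exact chirps, this is the criterion of [1].

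**Lemma 2.**

(i) Suppose $|\mathcal V|\le e^H$ with $H\ge1$, and let $b=\min_{V\in\mathcal V}\|\mathbf P_V^\perp T\|$. Then

$$
E\|\mathbf P_{\hat V}^\perp T\|^2\le C(b^2+H+\sqrt{wH}),\qquad E\|\mathbf P_{\hat V}Z-T\|^2\le C(b^2+H+w).
$$

(ii) Suppose $\operatorname{rank}T\le r$ and $\mathcal V$ consists of all subspaces of dimension at most $r$. Then $\hat V$ is given by a singular value decomposition, and $E\|\mathbf P_{\hat V}^\perp T\|^2\le C(a+\sqrt{aw})$.

**Proof.** See Appendix A. ∎

## 3 Multiple-Component Drifting Chirp Model

### 3.1 Proposed Methodology

Assume $\lambda\ge\lambda_D$, and put

$$
R_1=\min(M,\lambda^{1/7}K^{6/7}),\qquad R_2=\min(N,\lambda^{1/7}L^{6/7}).
$$

We first define a 1-D *smoother* for a matrix $Z$ with $M$ rows and at most $r$ columns. Take $\varepsilon=(K/\lambda)^{3/7}$. If $K_\varepsilon>M$, leave $Z$ unchanged. Otherwise, project each strip of $Z$ on its pooled fit from $\mathcal V_I$.

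In this construction $\varepsilon^2\lambda=K_\varepsilon=\lambda^{1/7}K^{6/7}$. So for $Z=SW+X$, with $W$ fixed and having orthonormal columns, (4) and Lemma 2(i) show that the output $\hat T$ satisfies

$$
E\|\hat T-SW\|^2\le CR_1.\tag{5}
$$

The smoother in the variable $n$ has error at most $CR_2$. With $D=\log(MN)$, each direction by itself is therefore handled in polynomial time.

The estimator is computed as follows.

**Step 1:** Add three fresh standard normal arrays to the data matrix $Y$, with signs taken from a $4\times4$ Hadamard matrix. This gives independent copies $Y_1,\dots,Y_4$ of $S$ plus white noise of variance 4. All fits below are rescaled to this variance.

**Step 2:** Set $\varepsilon=(\lambda_D/\lambda)^{3/8}$ and find a pilot subspace $U\subset\mathbb R^M$ of dimension at most $r$.

- (a) Suppose $K_\varepsilon\le\sqrt{DM}$ and $L_\varepsilon\le\sqrt{DN}$. Treat each tile $I\times J$ of $Y_1$ as one vector, and project it on its pooled fit among the spaces $V\otimes V'$ with $V\in\mathcal V_I$, $V'\in\mathcal V_J$. Call the resulting image $\tilde S$. Let $U$ be spanned by its $r$ leading left singular vectors.
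- (b) Suppose only one of these inequalities holds. Transpose if necessary so that it is the first. Apply the pooled fit over $\mathcal V_I$ to each strip of $Y_1$, using all $N$ columns, and let $U_0$ be the direct sum of the fitted spaces. Apply the fit of Lemma 2(ii) to $U_0^\top Y_2$ to obtain $U\subset U_0$.
- (c) Suppose neither holds. Transpose if necessary so that $M\le N$. Apply the fit of Lemma 2(ii) to $Y_1$ to obtain $U$.

**Step 3:** Smooth $Y_3^\top U$ in the variable $n$. Call the result $\hat T_1$, and let $W$ be its column space.

**Step 4:** Smooth $Y_4W$ in the variable $m$ to obtain $\hat T_2$. Return $\hat S=\hat T_2W^\top$, undoing any transposition.

Since $D\ge\log(MN)$, the procedure uses at most $e^{CD}$ arithmetic operations and Gaussian draws. It runs in polynomial time when $D=\log(MN)$.

### 3.2 Consistency

**Theorem 1.** Let Assumptions 1 and 2 hold, with $\log(MN)\le D\le\min(K,L)$ and $\lambda\ge\lambda_D$. Then

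$$
\sup_{S\in\mathcal S_p(\lambda)}E\|\hat S-S\|^2\le C\lambda\,(\lambda_D/\lambda)^{3/4}.
$$

**Proof.** See Appendix A. ∎

For every $D\ge1$ we have $\mu_D\le\min(K,\sqrt M)\min(L,\sqrt N)$, which gives the polynomial-time claim in the abstract. For $D=\min(K,L)$ we have $\lambda_D\le2(K+L)$.

### 3.3 Rate of Convergence

For $S\ne0$, let $s_{\min}(S)$ be its smallest nonzero singular value. We call $S$ *well-conditioned* if $s_{\min}(S)^2\ge c\lambda$. Let $\mathcal S^\circ(\lambda)$ be the set of $S\in\mathcal S_1(\lambda)$ with $s_{\min}(S)^2\ge\lambda/9$.

**Theorem 2.** Under the conditions of Theorem 1, for every nonzero $S\in\mathcal S_p(\lambda)$ and every $x>0$,

$$
P\big\{\|\hat S-S\|^2>x(R_1+R_2)\big\}\le\frac Cx+\frac{C\lambda}{s_{\min}(S)^2}\Big(\frac{\lambda_D}{\lambda}\Big)^{3/4}.
$$

**Proof.** See Appendix A. ∎

**Theorem 3.** Under Assumptions 1 and 2, for every $\lambda>0$ and every estimator $\hat S$,

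$$
\sup_{S\in\mathcal S^\circ(\lambda)}P\big\{\|\hat S-S\|^2\ge c\min(\lambda,R_1+R_2)\big\}\ge\tfrac12 .
$$

**Proof.** See Appendix A. ∎

Theorems 1 and 3 show that consistent estimation is possible if and only if $\lambda/(K+L)\to\infty$. If $\lambda/\lambda_D\to\infty$ and $S$ is well-conditioned, the error is $O_P(R_1+R_2)$, which is optimal. The lower bounds $R_1$ and $R_2$ are each proved with the other phase known. Above $\lambda_D$, the reduction to two 1-D problems therefore loses nothing in rate.

## 4 Computational Limits

### 4.1 Polynomial-Time Estimators

We use the following case of the $k$-partite hypergraph planted clique conjecture of Brennan and Bresler [10, Conjecture 2.3].

**Assumption 3.** Fix any $d\ge3$. For even $k$, take $dk$ known groups of $Q=\lceil k^{1+1/d}\rceil$ vertices each. Under the null hypothesis, each $d$-element set of vertices is a hyperedge independently with probability $1/2$. Under the alternative, one vertex is also chosen uniformly from each group, and all hyperedges among the chosen vertices are added. No randomised polynomial-time test has a sum of error probabilities whose limit superior, as $k\to\infty$, is below 1.

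The planted clique here is polynomially smaller than the square root of the number of vertices. As in [6], a polynomial-time estimator reads the data to finite precision; we allow polynomially many binary places.

Fix rational numbers $0<\kappa_j\le a_j$ and $\zeta>0$. For $t\to\infty$ let

$$
M=\lceil t^{a_1}\rceil,\quad N=\lceil t^{a_2}\rceil,\quad K=t^{\kappa_1},\quad L=t^{\kappa_2},\quad\lambda=t^\zeta,\tag{6}
$$

and put $b_j=\min(\kappa_j,a_j/2)$.

**Theorem 4.** Let Assumptions 1 and 3 and (6) hold, with $\zeta<b_1+b_2$. Then no randomised polynomial-time estimator satisfies

$$
\limsup_{t\to\infty}\ \sup_{S\in\mathcal S^\circ(\lambda)}\frac{E\|\hat S-S\|^2}{\|S\|^2}<1 .
$$

**Proof.** See Appendix B. ∎

The estimator $\hat S=0$ has ratio exactly 1. Combining Theorems 1, 3 and 4 gives the polynomial-time threshold.

**Corollary.** Let Assumptions 1–3 and (6) hold, and put $\zeta^*=\max(\kappa_1,\kappa_2,b_1+b_2)$. A consistent polynomial-time estimator exists if $\zeta>\zeta^*$, and none exists if $\zeta<\zeta^*$.

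Table 1 lists the exponents for a square image. In its middle row, the pooled criterion of [1], applied strip by strip, supplies an optimal starting point.

| Drift | Statistical threshold | Polynomial-time threshold | Pilot near the threshold |
|---|---|---|---|
| $\kappa_2<1/2$ | $\kappa_2$ | $\kappa_1+\kappa_2$ | (a) tiles |
| $\kappa_1<1/2<\kappa_2$ | $\kappa_2$ | $\max(\kappa_2,\kappa_1+1/2)$ | (b) pooled strips |
| $\kappa_1>1/2$ | $\kappa_2$ | $1$ | (c) singular vectors |

*Table 1: Critical values of $\zeta$ when $M=N=t$ and $\kappa_1\le\kappa_2$. The third column assumes Assumption 3.*

### 4.2 Low-Degree Polynomials and Grid Searches

The next result uses no conjecture, is sharp up to constants, and concerns a natural random signal. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[-1,1]$. Define $F\in C^2[0,\infty)$ by

$$
F(0)=F'(0)=F''(0)=0,\qquad F'''=\xi_j\ \text{ on }(j-1,j).
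$$

Put $\ell=\lceil M/K\rceil$ and $f(m)=f_0(m)+F(m/\ell)$, where $f_0$ is any known quadratic. Then $f\in\mathcal F(M,K)$, and its frequency rate performs a random walk. Draw $g$ independently in the same way, and set

$$
S(m,n)=\sqrt{\lambda/(MN)}\,\cos\big(f(m)+g(n)\big).
$$

**Theorem 5.** Let Assumptions 1 and 2 hold, let $S$ be this random signal, and put $\delta=\lambda/\mu_D$, where $D\ge1$.

(i) If $\delta\le c$, every polynomial $\Gamma$ of degree at most $D$ satisfies

$$
|E\,\Gamma(S+X)-E\,\Gamma(X)|\le C\sqrt\delta\,\sqrt{\operatorname{Var}\Gamma(X)}.
$$

(ii) Fix $d$, and let $q=2\lceil D/2\rceil$. If $\delta\le c_d$, every family of at most $e^D$ nonconstant polynomials $\Gamma_j$ of degree at most $d$ satisfies

$$
E\max_j\frac{|\Gamma_j(S+X)-\Gamma_j(X)|}{\|\Gamma_j(X)-E\,\Gamma_j(X)\|_{L^{2q}}}\le C_d\sqrt\delta .
$$

**Proof.** See Appendix C. ∎

The denominator in (ii) is the usual moment bound for the noise peaks in a search over $e^D$ points. Thus, when $\lambda=o(\mu_D)$, the signal moves the whole search surface by a vanishing fraction of that level. This covers the least squares criterion, periodogram-type functions and the pooled criterion of [1], on any fixed grid of that size.

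## 5 Concluding Remarks

For drifting 2-D chirps, the statistical threshold adds the complexities of the two directions. The polynomial-time threshold also involves their product. Above it, a pilot subspace reduces the problem to two 1-D fits with the optimal rate for well-conditioned signals. Below it, under Assumption 3, no polynomial-time method succeeds. For exact chirps one may take $K=L=\log(MN)$, and the two thresholds have the same order. The gap is created by the drift.

Theorem 4 is conditional, and it uses hypergraphs of every fixed order. We do not know whether the ordinary planted clique conjecture suffices. Theorem 5 is unconditional but applies only to the procedures it names. The estimator assumes Gaussian noise of known variance and known bounds on the signal. We have not optimised the degree of its polynomial running time or the constant in its rate.

## Appendix A

**Proof of Lemma 1.** The construction is the classical one of Kolmogorov and Tikhomirov [11], with the quadratic part reduced modulo $2\pi$.

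Extend $f$ to the right with zero third differences, and shift the strip to start at 0. Let $w=\lfloor M/K_\varepsilon\rfloor\ge1$. The strip has at most $3wD$ points, and $w^3(K/M)^3\le\varepsilon$.

Write $f=f^*+h$, where $f^*$ is the quadratic agreeing with $f$ at $0,w,2w$. Round the three coefficients of $f^*$, modulo $2\pi$, to a grid of mesh $\varepsilon/M^2$. The error is at most $3\varepsilon$. Since $K_\varepsilon\le M$ gives $\varepsilon\ge M^{-3}$, there are at most $CM^{15}\le e^{CD}$ choices.

Let $z_j$ be the integer nearest to $h(jw)/\varepsilon$, for $0\le j\le3D+2$. Third differences of $h$ with step $w$ are at most $\varepsilon$. Hence $z_0=z_1=z_2=0$ and $|\Delta^3z|\le5$, which leaves at most $11^{3D}$ sequences.

On $[jw,(j+1)w]$, approximate $h$ by the quadratic through the values $\varepsilon z_j,\varepsilon z_{j+1},\varepsilon z_{j+2}$. On these two steps $h$ is within $C\varepsilon$ of a quadratic, and three-point interpolation has bounded norm. The error is therefore at most $C\varepsilon$. ∎

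**Proof of Lemma 2.** Let $V^*$ attain $b$; in case (ii), $b=0$. Put $u=\|\mathbf P_{\hat V}^\perp T\|$ and $A=\sup_V|\|\mathbf P_VX\|^2-w\dim V|$. Comparing the criterion at $\hat V$ and $V^*$ gives

$$
u^2\le b^2+2\langle(\mathbf P_{\hat V}-\mathbf P_{V^*})T,X\rangle+2A .
$$

Let $G$ be the supremum of $|\langle B,X\rangle|/\|B\|$ over the nonzero matrices $B=(\mathbf P_V-\mathbf P_{V^*})T$. Since $\|(\mathbf P_{\hat V}-\mathbf P_{V^*})T\|\le u+b$, we obtain $u^2\le C(b^2+G^2+A)$.

In case (i), Gaussian and chi-square tail bounds give $EG^2\le CH$ and $EA\le C(H+\sqrt{wH})$. The second claim follows from $\|\mathbf P_{\hat V}Z-T\|^2\le u^2+Cw+A$.

In case (ii), every $B$ has its rows in the row space of $T$, so $EG^2\le ra$. Also $EA\le rE\|XX^\top-w\mathbf I\|_{\rm op}\le C(a+\sqrt{aw})$, by the standard bound for Gaussian matrices [12]. ∎

**Proof of Theorem 1.** We first show that the pilot satisfies

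$$
E\|\mathbf P_U^\perp S\|^2\le C(\varepsilon^2\lambda+\varepsilon^{-2/3}\mu_D)\le C\lambda^{1/4}\lambda_D^{3/4}.\tag{7}
$$

The second inequality follows from the choice of $\varepsilon$. For the first, it suffices to obtain the bound

$$
C\Big(\varepsilon^2\lambda+\min(K_\varepsilon,\sqrt{DM})\min(L_\varepsilon,\sqrt{DN})/D\Big).
$$

Strips are used only when they are defined, because $\sqrt{DM}\le M$ and $\sqrt{DN}\le N$.

*Case (a).* There are at most $4K_\varepsilon L_\varepsilon/D^2$ tiles. Approximating both phases as in (4), and using Lemma 2(i) with $w=1$, gives

$$
E\|\tilde S-S\|^2\le C(\varepsilon^2\lambda+K_\varepsilon L_\varepsilon/D).
$$

As $S$ has rank at most $r$, we have $\|\mathbf P_U^\perp\tilde S\|\le\|\tilde S-S\|$. Hence $\|\mathbf P_U^\perp S\|\le2\|\tilde S-S\|$.

*Case (b).* Lemma 2(i) with $w=N\ge D$ gives

$$
E\|\mathbf P_{U_0}^\perp S\|^2\le C\big(\varepsilon^2\lambda+K_\varepsilon\sqrt{N/D}\big).
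$$

The space $U_0$ has dimension $a\le2rK_\varepsilon/D$ and is independent of $Y_2$. By Lemma 2(ii), passing to $U$ adds at most $C(a+\sqrt{aN})\le Ca\sqrt N\le CK_\varepsilon\sqrt{N/D}$.

*Case (c).* Lemma 2(ii) gives the bound $C\sqrt{MN}$. This proves (7).

Conditioning on $U$, and then on $W$, (5) gives

$$
E\|\hat T_1-S^\top U\|^2\le CR_2,\qquad E\|\hat T_2-SW\|^2\le CR_1.\tag{8}
$$

By orthogonality,

$$
\|\hat S-S\|^2=\|\hat T_2-SW\|^2+\|S\mathbf P_W^\perp\|^2.\tag{9}
$$

The rows of $U\hat T_1^\top$ lie in $W$, so

$$
\|S\mathbf P_W^\perp\|^2\le\|S-U\hat T_1^\top\|^2=\|\mathbf P_U^\perp S\|^2+\|\hat T_1-S^\top U\|^2 .
$$

Finally, $R_1+R_2\le2\lambda^{1/7}\lambda_D^{6/7}\le2\lambda^{1/4}\lambda_D^{3/4}$. Combining (7)–(9) completes the proof. ∎

**Proof of Theorem 2.** By (7), the event $\|\mathbf P_U^\perp S\|^2\le s_{\min}(S)^2/2$ fails with probability at most the second term of the stated bound. On this event, every $z$ in the column space of $S$ satisfies $\|U^\top z\|^2\ge\|z\|^2/2$. Apply this to the columns of $S\mathbf P_W^\perp$, and use $\mathbf P_W^\perp\hat T_1=0$:

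$$
\|S\mathbf P_W^\perp\|^2\le2\|\mathbf P_W^\perp S^\top U\|^2\le2\|S^\top U-\hat T_1\|^2 .
$$

Now use (8), (9) and Markov's inequality. ∎

**Proof of Theorem 3.** By symmetry it suffices to prove the bound with $R=\min(\lambda,R_1)$. Put

$$
J_0=\max(K,R_1),\qquad w=\lfloor M/J_0\rfloor,\qquad J=\lfloor M/w\rfloor .
$$

Then $J\asymp J_0\ge R$ and $wJ\asymp M$. Let $\beta(x)=\sin^4(\pi x)$ on $[0,1]$, extended by zero. For $\omega\in\{0,1\}^J$, let $S_\omega$ have amplitude $\sqrt{\lambda/(MN)}$ and phases

$$
g(n)=\frac{\pi n}2,\qquad f_\omega(m)=\frac{\pi m}2+c_0\sqrt{\frac R\lambda}\sum_{j=1}^J\omega_j\,\beta\Big(\frac{m-1/2}{w}-j+1\Big).
$$

If $\lambda\ge K$, then $R=J_0=R_1$ and $R_1^7\le\lambda K^6$. If $\lambda<K$, then $R=\lambda$ and $J_0=K$. In both cases $\sqrt{R/\lambda}\le(K/J_0)^3$. Thus $f_\omega\in\mathcal F(M,K)$ for a small constant $c_0$.

The matrix $S_0$ has two singular values $(1/2+o(1))\sqrt\lambda$, and $\|S_\omega-S_0\|\le c_0\sqrt\lambda$. Every $S_\omega$ has rank at most 2, so it lies in $\mathcal S^\circ(\lambda)$ if $c_0\le1/10$.

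Summing over consecutive pairs of columns gives

$$
\|S_\omega-S_{\omega'}\|^2\asymp\frac\lambda M\sum_m|e^{\mathrm if_\omega(m)}-e^{\mathrm if_{\omega'}(m)}|^2\asymp c_0^2R\,\frac{d_H(\omega,\omega')}J,
$$

where $d_H$ is the Hamming distance. The Varshamov–Gilbert lemma supplies $2^{J/8}$ vectors at mutual distance at least $J/8$ [13, Lemma 2.9]. Their Kullback–Leibler divergences are at most $Cc_0^2J$. For small $c_0$, Fano's inequality gives the result. ∎

## Appendix B

Write $[k]=\{0,\dots,k-1\}$. For a map $\alpha:[k]\to[Q]$, let $\mathbf 1_\alpha\in\mathbb R^{[k]\times[Q]}$ be the indicator of its graph. The following lemma is the main step.

**Lemma 3.** Fix $1\le\nu\le d$. Let $k$ be even and sufficiently large in terms of $d$, and let $Q=\lceil k^{1+1/d}\rceil$. Suppose $k^{\nu+1}\le\min(K,\sqrt M)$. One can compute in polynomial time a complex matrix $\Phi$, with $M$ rows and columns indexed by $([k]\times[Q])^\nu$, such that:

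(i) for all maps $\alpha_0,\dots,\alpha_{\nu-1}:[k]\to[Q]$,

$$
\Phi(\mathbf 1_{\alpha_0}\otimes\dots\otimes\mathbf 1_{\alpha_{\nu-1}})=\big(e^{\mathrm if(m)}\big)_{m\le M}\quad\text{for some }f\in\mathcal F(M,K);
$$

(ii) $\|\Phi\|_{\rm op}^2\le2Mk^{-\nu}Q^{2+\log_2\nu}$.

The instantaneous frequency will be written in base $Q$, with digit $i$ controlled by $\alpha_i$ and changing at scale $k^i$. Smoothness forces each digit to change gradually, and every digit in transition costs a factor $Q$ in (ii). We stagger the scales so that only $O(\log\nu)$ digits are in transition at once.

**Proof.** Let $\ell=\lceil M/k^\nu\rceil$ and $y_m=(m-1)/\ell\in[0,k^\nu)$. The hypotheses give

$$
Q^\nu\le2^dk^{\nu+1}\le\ell\le2Mk^{-\nu}.
$$

*Blocks.* Put $o_0=o_1=0$ and $o_i=(k+k^2+\dots+k^{i-1})/2$ for $i\ge2$. At level $i\in[\nu]$, divide the real line into blocks

$$
[\,o_i+uk^i,\ o_i+(u+1)k^i\,),\qquad u\in\mathbb Z,
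$$

and give this block the label $u\bmod k$. Let $j_i(y)$ be the label of the level-$i$ block containing $y$.

All labels are constant on each unit interval $[x,x+1)$ with $x$ an integer. They also determine $x\bmod k^\nu$. Indeed, $x\bmod k^i$ and $j_i(x)$ together determine $x\bmod k^{i+1}$.

*Phases.* Fix a smooth function $\chi$ that equals 0 on $(-\infty,0]$ and satisfies $\chi(z)+\chi(1-z)=1$. For $i\ge1$ let $T_i=\lceil k^{i/2}\rceil$, so that $2T_i\le k^i$. On a level-$i$ block $[v,v+k^i)$ define

$$
\psi_i(y)=\chi\Big(\frac{y-v}{T_i}\Big)\chi\Big(\frac{v+k^i-y}{T_i}\Big),\qquad\theta_i(y)=2\pi Q^i\int_v^y\psi_i(z)\,dz .
$$

Put $\theta_0=0$. The function $\psi_i$ equals 1 except on two *ramps* of length $T_i$ at the ends of the block. Its integral over the block is the integer $k^i-T_i$.

Define the entry of $\Phi$ in row $m$ and column $(j_i,a_i)_{i\in[\nu]}$ to be

$$
\mathbf 1\{j_i=j_i(y_m)\text{ for all }i\}\,\exp\Big(\mathrm i\sum_ia_i\theta_i(y_m)\Big).
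$$

*Proof of (i).* The $m$-th entry of the vector in (i) is $\exp\big(\mathrm i\sum_i\alpha_i(j_i(y_m))\theta_i(y_m)\big)$. This equals $e^{\mathrm iF(y_m)}$, where

$$
F(y)=2\pi\sum_{i=1}^{\nu-1}Q^i\int_{o_i}^y\alpha_i(j_i(z))\,\psi_i(z)\,dz,
$$

because each complete block contributes a multiple of $2\pi$. The function $F$ is smooth, since $\psi_i$ vanishes to infinite order at the ends of each block. Moreover,

$$
|F'''|\le C\sum_iQ^{i+1}T_i^{-2}\le C_dk^2 .
$$

Hence $f(m)=F(y_m)$ satisfies $|\Delta^3f|\le C_dk^{3\nu+2}M^{-3}\le(K/M)^3$ for large $k$.

*Proof of (ii).* Rows belonging to different unit intervals use disjoint sets of columns. It is therefore enough to bound the $\ell\times Q^\nu$ submatrix belonging to one interval $[x,x+1)$. If the last interval is incomplete, completing it only increases the norm.

Let $\mathcal R$ consist of level 0 and all levels at which this interval lies in a ramp. For $i\notin\mathcal R$ and $u\in[\ell]$,

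$$
\theta_i(x+u/\ell)=\theta_i(x)+2\pi Q^iu/\ell .
$$

Fix the $a_i$ with $i\in\mathcal R$. Up to unimodular row and column factors, the remaining columns are discrete Fourier vectors of length $\ell$, with frequencies $\sum_{i\notin\mathcal R}a_iQ^i$. These frequencies are distinct and smaller than $Q^\nu\le\ell$, so the columns are orthogonal. Summing over the $Q^{|\mathcal R|}$ choices of the fixed digits bounds the squared operator norm by $\ell Q^{|\mathcal R|}$.

It remains to bound $|\mathcal R|$. Suppose $1\le j<i$ both lie in $\mathcal R$. Since $k$ is even,

$$
o_i-o_j\equiv k^j/2\pmod{k^j}.
$$

Every endpoint of a level-$i$ block is thus at distance at least $k^j/2$ from every endpoint of a level-$j$ block. The two ramps meet, so $k^j/2\le T_i+T_j\le4k^{i/2}$. For $k>64$ this forces $i\ge2j$. The positive elements of $\mathcal R$ at least double at each step, and hence $|\mathcal R|\le2+\log_2\nu$. ∎

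**Proof of Theorem 4.** Suppose an estimator has ratio at most $1-c_1$ for all large $t$, where $c_1>0$. Fix a large integer $u$, and put

$$
t=k^u,\qquad\nu_j=\lfloor ub_j\rfloor-1,\qquad d=\nu_1+\nu_2 .
$$

Lemma 3 gives a matrix $\Phi$ for $(M,K,\nu_1)$ and a matrix $\Psi$ for $(N,L,\nu_2)$. We construct a test that contradicts Assumption 3. Steps 2 and 3 use the rejection and whitening techniques of [6, 10, 14].

*Step 1: a binary matrix.* Divide the $dk$ vertex groups into $d$ classes of $k$ groups. Keep only the potential hyperedges with one vertex in each class. Arrange their indicators in a matrix whose rows are indexed by the first $\nu_1$ classes and whose columns are indexed by the others.

Under the null, the entries are independent fair bits. Under the alternative, they equal 1 on the support of $xx'^\top$ and are independent fair bits elsewhere. Here $x$ and $x'$ are tensor products as in Lemma 3(i).

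*Step 2: a Gaussian matrix.* Let $\eta=1/\log k$, and let $\phi$ be the standard normal density. Let $\phi_1$ be the density of $N(\eta,1)$ conditioned to be at most $1/(2\eta)$. For large $k$,

$$
\phi_1\le(1+o(1))e^{1/2}\phi\le2\phi .
$$

Replace each 1 by a draw from $\phi_1$, and each 0 by a draw from $2\phi-\phi_1$. Both can be sampled by rejection.

A fair bit becomes exactly standard normal. A planted bit is within $e^{-c\log^2k}$ of $N(\eta,1)$ in total variation. Up to total variation $o(1)$, we obtain a matrix $Z$ that is white noise under the null, and $\eta xx'^\top$ plus white noise under the alternative.

*Step 3: an image.* Draw $\omega_1,\omega_2$ independently and uniformly from $[0,2\pi)$. Multiply row $m$ of $\Phi$ by $e^{\mathrm i\omega_1m}$, and row $n$ of $\Psi$ by $e^{\mathrm i\omega_2n}$. Both parts of Lemma 3 remain true. Define the real linear map

$$
\mathcal A(Z)=\eta^{-1}\sqrt{2\lambda/(MN)}\ \operatorname{Re}(\Phi Z\Psi^\top).
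$$

By Lemma 3(ii) and $Q\le k^2$,

$$
\|\mathcal A\|_{\rm op}^2\le8(\log k)^2\,k^{u\zeta-d+8+4\log_2d}.
$$

Now $u\zeta-d\le4-u(b_1+b_2-\zeta)$, while $\log_2d=O(\log u)$. We may therefore fix $u$ so that $d\ge3$ and this bound tends to zero.

Add to $\mathcal A(Z)$ independent Gaussian noise with covariance $\mathbf I-\mathcal A\mathcal A^*$. The result is $Y=\sqrt2S+X$, with $X$ standard white noise. Under the null, $S=0$. Under the alternative, Lemma 3(i) shows that $S\in\mathcal S_1(\lambda)$, with amplitude $\sqrt{\lambda/(MN)}$.

Averaging over $\omega_1$ gives $E|M^{-1}\sum_me^{2\mathrm if(m)}|^2=1/M$, and similarly for $g$. The Gram matrix of $(\cos f,\sin f)$ has eigenvalues $\frac12(M\pm|\sum_me^{2\mathrm if(m)}|)$. So both nonzero singular values of $S$ are $(1/2+o_P(1))\sqrt\lambda$, and $S\in\mathcal S^\circ(\lambda)$ with probability tending to 1.

*Step 4: the test.* With fresh white noise $X'$, form $Y_\pm=(Y\pm X')/\sqrt2$. Given $S$, these are independent observations from (1). Compute $\hat S$ from $Y_+$, and reject the null if

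$$
|\langle\hat S,Y_-\rangle|>\lambda^{1/4}\|\hat S\| .
$$

Under the null, the rejection probability tends to zero.

Under the alternative, Markov's inequality gives $\|\hat S-S\|^2\le(1-c_1/2)\|S\|^2$ with probability at least $c_1/2-o(1)$. On this event,

$$
|\langle\hat S,S\rangle|\ge\sqrt{c_1/2}\,\|\hat S\|\,\|S\| .
$$

Since $\|S\|\asymp\sqrt\lambda$, the test then rejects with probability tending to 1. The sum of its error probabilities is at most $1-c_1/2+o(1)$.

Every step takes time polynomial in $k$, and the added covariance is close to the identity. Carrying out the steps to polynomially many binary places changes the law of the rounded observations by $o(1)$. This contradicts Assumption 3. ∎

## Appendix C

The next lemma bounds the correlation of the random chirp with any fixed phase. It plays the role that exponential intersection tails play for random paths in Arias-Castro et al. [15].

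**Lemma 4.** Let $F$ and $\ell$ be as in Section 4.2. For every deterministic real sequence $h$ and every $q\ge1$,

$$
\Big\|\frac1M\sum_{m=1}^Me^{\mathrm i(F(m/\ell)+h(m))}\Big\|_{L^q}\le C\Big(\frac qK+\sqrt{\frac qM}\Big).
$$

**Proof.** Put $y_m=m/\ell$, $J=\lceil M/\ell\rceil$ and $Z=\ell^{-1}\sum_me^{\mathrm i(F(y_m)+h(m))}$. We have

$$
F(y)=\sum_{t\ge1}\xi_t\,b(y-t),\qquad b(y)=\frac12\int_{-1}^0(y-z)_+^2\,dz .
$$

Here $b(y)=0$ for $y\le-1$. For $y\ge0$, we have $b(y)\ge y^2/2$ and $b'(y)=y+1/2$. The characteristic function of $\xi_t$ is $\operatorname{sinc}x=\sin x/x$, and $|\operatorname{sinc}x|\le e^{-c\min(x^2,1)}$.

*Martingale differences.* Let $\mathcal G_j=\sigma(\xi_1,\dots,\xi_j)$, and let $F_j$ be the sum of the first $j$ terms of $F$. Then

$$
E[e^{\mathrm iF(y)}\mid\mathcal G_j]=e^{\mathrm iF_j(y)}\gamma_j(y),\qquad\gamma_j(y)=\prod_{t>j}\operatorname{sinc}b(y-t).
$$

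Each factor with $t\le y-2$ has modulus at most $1/2$. Hence $|\gamma_j(y)|\le8\cdot2^{j-y}$, and in particular $|EZ|\le C$.

The martingale differences of $Z$ are

$$
\eta_j=\ell^{-1}\sum_me^{\mathrm iF_{j-1}(y_m)}w_j(m),
$$

where

$$
w_j(m)=e^{\mathrm ih(m)}\gamma_j(y_m)\big(e^{\mathrm i\xi_jb(y_m-j)}-\operatorname{sinc}b(y_m-j)\big).
$$

The weight $w_j(m)$ depends only on $\xi_j$. It vanishes for $y_m\le j-1$, and $|w_j(m)|\le16\cdot2^{j-y_m}$. Thus $|\eta_j|\le C$.

*Conditional variances.* We claim that, for $0\le i<j$,

$$
E[|\eta_j|^2\mid\mathcal G_i]\le C\big((j-i)^{-3/2}+\ell^{-1}\big).\tag{10}
$$

This is clear when $n=j-i$ equals 1. For $n\ge2$, expand the square and integrate out the $\xi_t$ with $i<t<j$. A pair $y,y'>j-1$ acquires the factor

$$
\prod_{i<t<j}\operatorname{sinc}\big(b(y-t)-b(y'-t)\big).
$$

The argument of the $t$-th factor has modulus at least $|y-y'|(j-t)/2$. At least $n/2$ of the indices satisfy $j-t\ge n/3$. The product therefore has modulus at most

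$$
e^{-cn^3(y-y')^2}+e^{-cn}.
$$

Sum over the pairs, using the bound on $w_j$ and $\sum_{z\in\mathbb Z}e^{-cn^3z^2/\ell^2}\le1+C\ell n^{-3/2}$. This proves (10).

*An exponential moment.* Divide $\{1,\dots,J\}$ into $v\le1+2K^2/M$ windows of at most $\ell$ consecutive indices. Fix a window, and let $i$ lie in it or immediately before it. By (10) and $|\eta_i|\le C$, the conditional expectation given $\mathcal G_i$ of $\sum|\eta_j|^2$, over the indices $j\ge i$ in the window, is at most a constant $B$.

We use Khas'minskii's argument [16]. Let $A$ be the sum of $|\eta_j|^2$ over the window. Expand $A^n$ into at most $n!$ copies of the sum over ordered indices, and condition successively from the last index. This gives $E[A^n\mid\text{past}]\le n!B^n$, and hence $E[e^{A/(2B)}\mid\text{past}]\le2$. For $V=\sum_j|\eta_j|^2$ it follows that

$$
Ee^{V/(2B)}\le2^v .
$$

Let $\eta_j'$ be the real parts of the $\eta_j$, or their imaginary parts. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, for real $|s|\le c$ we have

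$$
E\exp\Big(2s\sum_j\eta_j'-4s^2V\Big)\le E\prod_j(1+2s\eta_j')=1 .
$$

The Cauchy–Schwarz and Jensen inequalities now give

$$
E\exp\Big(s\sum_j\eta_j'\Big)\le\big(Ee^{4s^2V}\big)^{1/2}\le e^{Cs^2v}.
$$

Take $|s|=\min(c,\sqrt{q/v})$ and use $|x|^q\le(q/|s|)^qe^{|sx|}$. This yields $\|Z\|_{L^q}\le C(q+\sqrt{qv})$. Multiplying by $\ell/M\le2/K$ proves the lemma. ∎

**Proof of Theorem 5.** Let $S'$ be an independent copy of $S$, with phases $f',g'$. Then

$$
\langle S,S'\rangle=\frac\lambda2\sum_\pm\operatorname{Re}\Big(\frac1M\sum_me^{\mathrm i(f\pm f')(m)}\cdot\frac1N\sum_ne^{\mathrm i(g\pm g')(n)}\Big).
$$

Condition on $f',g'$ and apply Lemma 4 to the two independent factors. For $1\le n\le D$,

$$
\|\langle S,S'\rangle\|_{L^n}\le C\lambda\Big(\frac nK+\sqrt{\frac nM}\Big)\Big(\frac nL+\sqrt{\frac nN}\Big)\le\frac{C\lambda n}{\mu_D}=C\delta n .
$$

Let $\Lambda_D$ be the projection, in $L^2$ of the noise law, of the likelihood ratio of $S+X$ against $X$ on the polynomials of degree at most $D$. We use the identity of Kunisky, Wein and Bandeira [17, Theorem 2.6]:

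$$
\|\Lambda_D\|_{L^2}^2=\sum_{0\le n\le D}\frac{E\langle S,S'\rangle^n}{n!}.
$$

For small $\delta$, it gives

$$
\|\Lambda_D-1\|_{L^2}^2\le\sum_{n\ge1}(Ce\delta)^n\le C\delta.\tag{11}
$$

Part (i) follows by the Cauchy–Schwarz inequality.

For (ii), take one polynomial $\Gamma$ of the family, and centre it so that $E\,\Gamma(X)=0$. The polynomial $\Gamma^q$ has degree at most $3dD$, and $\mu_{3dD}\ge\mu_D/(3d)$. Put $T=\sqrt{c_d/\delta}\ge1$, with $c_d$ small. For $0\le z\le T$, apply (11) to the signal $zS$ at degree $3dD$:

$$
E\,\Gamma(zS+X)^q\le2\,\|\Gamma(X)\|_{L^{2q}}^q .
$$

The map $z\mapsto\Gamma(zS+X)$ is a polynomial of degree at most $d$. Lagrange interpolation at $0,T/d,\dots,T$ expresses $\Gamma(S+X)-\Gamma(X)$ as a combination of these $d+1$ values. The absolute values of the coefficients sum to at most $C_d/T$. Hence

$$
\|\Gamma(S+X)-\Gamma(X)\|_{L^q}\le C_d\sqrt\delta\,\|\Gamma(X)\|_{L^{2q}}.
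$$

Taking the maximum over at most $e^D$ normalised variables costs a factor of at most $e^{D/q}\le e$. ∎

## References

[1] R. Grover, D. Kundu and A. Mitra. An efficient methodology to estimate the parameters of a two-dimensional chirp signal model. arXiv:1902.04765, 2019.

[2] A. Shukla, R. Grover, D. Kundu and A. Mitra. A computationally efficient algorithm to estimate the parameters of a two-dimensional chirp model with the product term. arXiv:2209.02975, 2022.

[3] H. Do, N. Lee and A. Lozano. Multidimensional polynomial phase estimation. arXiv:2411.06885, 2024.

[4] É. Chassande-Mottin and A. Pai. Best chirplet chain: near-optimal detection of gravitational wave chirps. arXiv:gr-qc/0512137, 2005.

[5] E. J. Candès, P. R. Charlton and H. Helgason. Detecting highly oscillatory signals by chirplet path pursuit. arXiv:gr-qc/0604017, 2006.

[6] Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics* 43, 2015.

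[7] Y. Ding, D. Kunisky, A. S. Wein and A. S. Bandeira. Subexponential-time algorithms for sparse PCA. arXiv:1907.11635, 2019.

[8] G. Wang, M. Lou and A. Pananjady. Do algorithms and barriers for sparse principal component analysis extend to other structured settings? arXiv:2307.13535, 2023.

[9] M. Asteris, A. Kyrillidis, A. G. Dimakis, H.-G. Yi and B. Chandrasekaran. Stay on path: PCA along graph paths. arXiv:1506.02344, 2015.

[10] M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099, 2020.

[11] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk* 14, 1959.

[12] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[13] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[14] M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *Conference on Learning Theory*, 2018.

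[15] E. Arias-Castro, E. J. Candès, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics* 36, 2008.

[16] R. Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications* 4, 1959.

[17] D. Kunisky, A. S. Wein and A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
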